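# Multiplier Sets and Strong Stationarity Under Linear Independence for Mathematical Programming with Non-differentiable Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
For smooth constraints, linear independence makes the Lagrange multiplier unique. We ask what remains of this when the constraints are locally Lipschitz and independence is imposed on their Clarke sub-differentials. Consider $k$ active functions, more than $k$ variables, and a smooth objective with nonzero gradient. We prove that the possible multiplier sets, taken before sign restrictions, are exactly the compact sets that are convex in each closed orthant and do not meet two opposite closed orthants. With only $k$ variables, the multiplier set is contractible. We also determine which finite sets and, given enough variables, which convex sets occur at local solutions. In particular, under linear independence, a local solution with finitely many multipliers is strongly stationary. Finally, $k$ independent constraints of equality type in $\mathbb{R}^n$ can make a point stationary for every smooth objective if and only if $k\le n\le 2^{k-1}$.

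**Keywords** Linear independence constraint qualification · Lagrange multipliers · Strong stationarity · Clarke sub-differential · Vanishing constraints

**Mathematics Subject Classification** 90C46 · 90C33 · 49J52

## 1 Introduction

Mathematical programs with vanishing constraints (MPVCs) were introduced by Achtziger and Kanzow [1] as models in topology optimization. When the data are smooth, the tailored linear independence constraint qualification (MPVC-LICQ) guarantees that a local solution is strongly stationary and has a unique multiplier [2]. Analogous results hold for complementarity constraints [3] and for disjunctive programs [4].

These two conclusions are connected. A local solution has a multiplier for each branch of the feasible set, and uniqueness forces one multiplier to obey the sign rules of all branches. For smooth nonlinear programs, uniqueness itself was characterized by Kyparisis [5] and Wachsmuth [6].

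Kazemi and Kanzi [7] extended MPVC-LICQ to locally Lipschitz constraints, keeping the objective smooth. They require every selection of Clarke subgradients of the active functions to be linearly independent. In their diagram of implications, this condition leads to a Guignard-type condition only in the absence of biactive indices. Moreover, their proof of [7, Theorem 4.3] compares the multipliers of two complementary branches, a step that needs some form of uniqueness. This suggests the following question.

> Which sets can be the set of multipliers under the non-smooth MPVC-LICQ?

We answer it completely whenever the number $n$ of variables exceeds the number $k$ of active functions (Theorem 3.2). Suppose that the objective gradient is nonzero. Besides compactness and convexity in each orthant, exactly one restriction remains: any two multipliers have the same strict sign in at least one coordinate. Thus there can be $2^{k-1}$ isolated multipliers, and no more. For $n=k$, the multiplier set is contractible (Theorem 3.3).

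We then turn to local solutions satisfying MPVC-LICQ. Strong stationarity holds as soon as the weakly stationary multipliers are finite in number (Theorem 4.1). This leads to a description of the finite multiplier sets at local solutions, and we describe the convex ones too when $n$ is large enough (Theorem 4.2). We also find all index patterns for which MPVC-LICQ alone implies strong stationarity, and all patterns and dimensions for which it allows every objective to be stationary (Corollary 4.1 and Theorem 4.3).

Some ingredients have precedents. Boundedness of Clarke multipliers was studied in [8]. Convexity in each orthant is familiar from interval linear systems [9], whose solution sets are connected in the regular square case; see [10]. Universality results, up to projection, are known for interval systems with dependent coefficients [11]. Our identity (4) is of the kind used in backward error analysis [12]. Multipliers attached to branches of smooth problems are studied in [13,14]. The construction in Theorem 4.3 builds on the sign patterns of L-matrices [15], and is related to convex families of full-rank matrices that have no common completion [16]. We are not aware of an earlier exact description of the multiplier sets under a non-smooth linear independence condition.

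Section 2 fixes the notation and recalls the tools. Section 3 characterizes the multiplier sets, and Sect. 4 treats stationarity.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb{B}$ for its closed unit ball, $\|\cdot\|_1$ for the $\ell_1$-norm, and $e_j$ for the unit vectors. The polar cone of $M$ is $M^-:=\{x:\langle x,d\rangle\le 0\ \ \forall d\in M\}$. For $s\in\{-1,1\}^k$, the corresponding closed orthant is

$$O_s:=\{\lambda\in\mathbb{R}^k: s_j\lambda_j\ge 0\ \ \forall j\}.$$

For every non-empty convex set $C$,

$$aC+bC=(a+b)C\qquad\text{whenever } ab\ge0. \tag{1}$$

The Clarke sub-differential and directional derivative of $\varphi$ are denoted by $\partial_c\varphi(x)$ and $\varphi^\circ(x;d)$. We use the standard calculus of [17, Chap. 2]. In particular, the support function of a non-empty compact convex set $K$ has sub-differential $K$ at the origin.

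We also need Clarke's multiplier rule [17, Theorem 6.1.1]. Let $x$ locally minimize a locally Lipschitz function $g$ on a closed convex set $X$, subject to finitely many locally Lipschitz constraints $\Phi_j\le0$ or $\Phi_j=0$. Then there is $(\lambda_0,\lambda)\ne0$, with $\lambda_0\ge0$ and with $\lambda_j\ge0$ for the inequalities, such that

$$0\in\lambda_0\partial_cg(x)+\sum_j\lambda_j\partial_c\Phi_j(x)+N(X,x),$$

where $N(X,x)$ is the normal cone of convex analysis.

The next lemma is a standard form of the open mapping theorem for Lipschitz maps; cf. [18].

**Lemma 2.1** *Let $\Phi:\mathbb{R}^n\to\mathbb{R}^k$ be locally Lipschitz, $x\in\mathbb{R}^n$, and $c,R>0$. Suppose that $\|w\|\ge2c\|\alpha\|$ whenever $w\in\sum_j\alpha_j\partial_c\Phi_j(x')$ and $\|x'-x\|\le R$. Then every $y$ with $\|y-\Phi(x)\|<cR$ equals $\Phi(x')$ for some $x'$ with $\|x'-x\|\le\|y-\Phi(x)\|/c$.*

*Proof* Let $x'$ minimize $\|\Phi(\cdot)-y\|+c\|\cdot-x\|$ on $x+R\mathbb{B}$. Comparison with $x$ gives the distance estimate, so $x'$ is interior to the ball. If $\Phi(x')\ne y$, the chain rule gives $0\in\sum_j\alpha_j\partial_c\Phi_j(x')+c\mathbb{B}$ with $\|\alpha\|=1$. This contradicts the hypothesis. □

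As in [7], we consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in S:=\{x\in\mathbb{R}^n: H_i(x)\ge0,\ H_i(x)G_i(x)\le0,\ i\in I\},\tag{P}$$

where $I$ is finite, $f$ is continuously differentiable, and $H_i,G_i$ are locally Lipschitz. At a point $\hat x\in S$, the set $I$ splits into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$. The first subscript is the sign of $H_i(\hat x)$, and the second is the sign of $G_i(\hat x)$. We call this splitting the *index pattern*.

The *active functions* are

$$-H_i\quad(i\in I_{0+}\cup I_{00}\cup I_{0-}),\qquad G_i\quad(i\in I_{+0}\cup I_{00}).$$

We list them as $F=(F_1,\dots,F_k)$, always assume $k\ge1$, and put $C_j:=\partial_cF_j(\hat x)$. The coordinates of $y\in\mathbb{R}^k$ that belong to $-H_i$ and $G_i$ are also written $y_i^H$ and $y_i^G$.

**Definition 2.1** For $v\in\mathbb{R}^n$, let

$$\Lambda(v):=\Big\{\lambda\in\mathbb{R}^k: v\in\sum_{j=1}^k\lambda_jC_j\Big\}.$$

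The *multiplier set* of (P) at $\hat x$ is $\Lambda(-\nabla f(\hat x))$. The *MPVC-LICQ* holds at $\hat x$ if $\Lambda(0)=\{0\}$.

These are relation (25) and the first item of Definition 3.1 in [7]. Since the sets $C_j$ are compact, MPVC-LICQ gives a constant $c>0$ such that

$$\|v\|\ge3c\|\lambda\|\qquad\text{whenever }\lambda\in\Lambda(v).\tag{2}$$

For each $\beta\subseteq I_{00}$, including $\emptyset$ and $I_{00}$, define

$$D_\beta:=\{y\in\mathbb{R}^k: y_i^H=0\ (i\in I_{0+}\cup\beta),\ \ y_i^G\text{ free }(i\in\beta),\ \text{ all other coordinates}\le0\},$$

and let $D:=\bigcup_\beta D_\beta$. Near $\hat x$, we have $x\in S$ if and only if $F(x)\in D$. The sign rules for multipliers are described by the cones

$$\begin{aligned}
Q_\beta&:=D_\beta^-=\{\lambda:\lambda_i^H\text{ free }(i\in I_{0+}\cup\beta),\ \ \lambda_i^G=0\ (i\in\beta),\ \text{ all others}\ge0\},\\
Q_S&:=\textstyle\bigcap_\beta Q_\beta=\{\lambda:\lambda_i^H\text{ free }(i\in I_{0+}),\ \ \lambda_i^G=0\ (i\in I_{00}),\ \text{ all others}\ge0\},\\
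Q_W&:=\{\lambda:\lambda_i^H\text{ free }(i\in I_{0+}\cup I_{00}),\ \text{ all others}\ge0\}.
\end{aligned}$$

The point $\hat x$ is *strongly* (resp. *weakly*) *stationary* if the multiplier set meets $Q_S$ (resp. $Q_W$).

In all constructions below, we take $\hat x=0$ and prescribe a map $F$ with $F(0)=0$. The inactive functions are the constants $1$ or $-1$, as the index pattern requires. Then $S=F^{-1}(D)$ holds globally.

## 3 Multiplier Sets

We first let the objective gradient range over a subspace, because this costs no extra work. For an injective linear map $B:\mathbb{R}^d\to\mathbb{R}^n$, consider the graph

$$\mathcal{M}=\{(\lambda,w)\in\mathbb{R}^k\times\mathbb{R}^d:\lambda\in\Lambda(Bw)\}.\tag{3}$$

**Theorem 3.1** *Fix an index pattern and $d\ge1$. Under MPVC-LICQ, the set (3) has the following properties.*

- (M1) *It is closed, contains $0$, and is stable under multiplication by all real numbers.*
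- (M2) *Its intersection with each set $O_s\times\mathbb{R}^d$ is convex.*
- (M3) *For $(\lambda,w)\in\mathcal{M}$, one has $\lambda=0$ if and only if $w=0$.*

*Conversely, if $n\ge k+d$, every set with these properties has the form (3) for some $B$ and some system in $\mathbb{R}^n$ satisfying MPVC-LICQ. One can take $F_j(x)=x_j+\epsilon_j\rho(x)$, with a single seminorm $\rho$ and arbitrary signs $\epsilon_j\in\{-1,1\}$.*

*Proof* Property (M1) follows from the compactness of the sets $C_j$, and (M2) follows from (1). Property (M3) follows from MPVC-LICQ and the injectivity of $B$.

For the converse, we may assume $n=k+d$, since further variables can be left unused. Put

$$E:=\{(\lambda,-w):(\lambda,w)\in\mathcal{M},\ \|\lambda\|_1=1\},\qquad K:=\operatorname{conv}(E\cup\{0\}).$$

The set $E$ is closed and symmetric. It is also bounded, since otherwise normalization would give a point $(0,w)\in\mathcal{M}$ with $w\ne0$. Hence $K$ is compact, convex and symmetric, and its support function $\rho$ is a seminorm.

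For $F_j(x)=x_j+\epsilon_j\rho(x)$, we get $C_j=e_j+K$. By symmetry and (1),

$$\sum_j\mu_jC_j=(\mu,0)+\|\mu\|_1K\qquad\forall\mu\in\mathbb{R}^k.\tag{4}$$

Let $Bw:=(0,w)$. According to (4),

$$\mu\in\Lambda(Bw)\iff(\mu,-w)\in\|\mu\|_1K.$$

We claim that this is equivalent to $(\mu,w)\in\mathcal{M}$. If $\mu=0$, both statements mean $w=0$. Otherwise, by homogeneity, we may assume $\|\mu\|_1=1$.

If $(\mu,w)\in\mathcal{M}$, then $(\mu,-w)\in E\subseteq K$. Conversely, let $(\mu,-w)\in K$, and write

$$(\mu,w)=\sum_ra_r(\lambda^r,w^r),\qquad a_r>0,\quad\sum_ra_r\le1,\quad(\lambda^r,w^r)\in\mathcal{M},\quad\|\lambda^r\|_1=1.$$

Then

$$1=\sum_j\Big|\sum_ra_r\lambda^r_j\Big|\le\sum_j\sum_ra_r|\lambda_j^r|=\sum_ra_r\le1.$$

Thus $\sum_ra_r=1$, and there is no cancellation in any coordinate. All the vectors $\lambda^r$ therefore lie in one closed orthant, and (M2) gives $(\mu,w)\in\mathcal{M}$. This proves the claim.

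Taking $w=0$ and using (M3), we obtain MPVC-LICQ. □

**Definition 3.1** A set $\Lambda\subseteq\mathbb{R}^k$, possibly empty, is called *admissible* if

- (A1) $\Lambda$ is compact;
- (A2) $\Lambda\cap O_s$ is convex for every $s$;
- (A3) for all $\lambda,\mu\in\Lambda$, not necessarily distinct, there is $j$ with $\lambda_j\mu_j>0$.

Condition (A3) says that $\Lambda$ never meets both $O_s$ and $O_{-s}$. In particular, $0\notin\Lambda$.

If $\nabla f(\hat x)=0$, the multiplier set under MPVC-LICQ is $\{0\}$. The main theorem deals with the remaining case.

**Theorem 3.2** *Fix an index pattern with $k$ active functions.*

(i) *If MPVC-LICQ holds at $\hat x$ and $\nabla f(\hat x)\neq0$, then the multiplier set is admissible.*

(ii) *If $n\ge k+1$, every admissible set $\Lambda\subseteq\mathbb{R}^k$ is the multiplier set of a problem in $\mathbb{R}^n$ that satisfies MPVC-LICQ and has a nonzero linear objective. If $\Lambda$ is a finite union of polytopes, the constraint functions can be taken piecewise linear.*

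(iii) *If the set $\Lambda$ in (ii) meets $Q_S$, then $\hat x$ can also be made a global solution.*

*Proof* (i) Let $v:=-\nabla f(\hat x)$. The set $\Lambda(v)$ is closed, it is bounded by (2), and it satisfies (A2) by (1). Suppose that $\lambda,\mu\in\Lambda(v)$ and $\lambda_j\mu_j\le0$ for all $j$. By (1),

$$0=v-v\in\sum_j(\lambda_jC_j-\mu_jC_j)=\sum_j(\lambda_j-\mu_j)C_j.$$

Hence $\lambda=\mu$. It follows that $\lambda=0$ and $v=0$, a contradiction.

(ii) Let $\mathcal{M}:=\{(\tau\lambda,\tau):\lambda\in\Lambda,\ \tau\in\mathbb{R}\}\cup\{0\}$. Since $\Lambda$ is compact and $0\notin\Lambda$, properties (M1) and (M3) hold.

By (A3), each pair of opposite orthants can be labelled so that $\Lambda\cap O_{-s}=\emptyset$. Then $\mathcal{M}\cap(O_s\times\mathbb{R})$ is the cone generated by the convex set $(\Lambda\cap O_s)\times\{1\}$, and $\mathcal{M}\cap(O_{-s}\times\mathbb{R})$ is its negative. So (M2) holds.

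Theorem 3.1 with $d=1$ now gives the required problem:

$$f(x)=-x_{k+1},\qquad F_j(x)=x_j+\epsilon_j\rho(x),\qquad\rho(x)=\max_{\lambda\in\Lambda}\frac{\big|\sum_{l=1}^k\lambda_lx_l-x_{k+1}\big|}{\|\lambda\|_1},\tag{5}$$

with $\rho=0$ if $\Lambda=\emptyset$. If $\Lambda$ is a finite union of polytopes, so is $E$, because $\|\cdot\|_1$ is linear on each orthant. Then $\rho$ is piecewise linear.

(iii) Take $\lambda\in\Lambda\cap Q_S$, and choose the signs so that $\epsilon_j\lambda_j=|\lambda_j|$. For $x\in S$, we have $F(x)\in D$. Since $Q_S=D^-$,

$$0\ge\langle\lambda,F(x)\rangle=\sum_j\lambda_jx_j+\|\lambda\|_1\rho(x)\ge x_{k+1}.$$

Thus $f(x)\ge0=f(0)$. □

*Example 3.1* The set $\Lambda=\{1\}\times\{-1,1\}^{k-1}$ is admissible. With all $\epsilon_j=1$, formula (5) becomes

$$f(x)=-x_{k+1},\qquad F_j(x)=x_j+\frac1k\big(|x_1-x_{k+1}|+|x_2|+\dots+|x_k|\big).$$

These functions satisfy MPVC-LICQ at the origin, and there are exactly $2^{k-1}$ multipliers.

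**Corollary 3.1** *Under MPVC-LICQ, the multiplier set has at most $2^{k-1}$ connected components, and this bound is attained for every $n\ge k+1$. Moreover, every non-empty finite simplicial complex is homeomorphic to the multiplier set at a global solution of some piecewise linear problem with $I=I_{0+}$ and $n=k+1$ that satisfies MPVC-LICQ.*

*Proof* An admissible set is a union of at most $2^{k-1}$ convex sets. Example 3.1 attains the bound.

After a barycentric subdivision, a set of vertices of a complex spans a simplex exactly when any two of them span an edge. The complex is then homeomorphic to

$$Z:=\Big\{z\ge0:\sum_pz_p=1,\ \ z_pz_q=0\ \ \forall(p,q)\in J\Big\},$$

where $J$ is the set of pairs $p<q$ that do not span an edge. Put

$$\Lambda:=\big\{\big(1,\,z,\,(z_p-z_q)_{(p,q)\in J}\big):z\in Z\big\}.$$

This set is homeomorphic to $Z$. For $z\ge0$, the equation $z_pz_q=0$ is equivalent to $|z_p-z_q|=z_p+z_q$, which is linear once the orthant is fixed. So (A2) holds, and the first coordinate gives (A3). It remains to apply Theorem 3.2, noting that $Q_S=\mathbb{R}^k$ when $I=I_{0+}$. □

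MPVC-LICQ requires $n\ge k$. The next theorem shows that, for $k\geq 2$, the bound $n\ge k+1$ in Theorem 3.2 cannot be lowered.

**Theorem 3.3** *If $n=k$ and MPVC-LICQ holds, then $\Lambda(v)$ is non-empty and contractible for every $v$.*

*Proof* Let $\mathcal{A}$ be the compact convex set of matrices whose $j$th column lies in $C_j$ for each $j$. All these matrices are invertible. The map $\pi(A):=A^{-1}v$ is a continuous surjection from $\mathcal{A}$ onto $\Lambda(v)$, and its fibres $\{A\in\mathcal{A}:A\lambda=v\}$ are convex. Hence $\pi^{-1}$ is upper semicontinuous with non-empty compact convex values.

By Cellina's approximate selection theorem [19, Sect. 1.12], there are continuous maps $g:\Lambda(v)\to\mathcal{A}$ whose graphs lie in any prescribed neighborhood of the graph of $\pi^{-1}$. Since $\pi$ is uniformly continuous, $\pi\circ g$ can be made uniformly close to the identity.

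The set $\Lambda(v)$ is a finite union of compact convex sets. It is therefore a retract of a neighborhood. This follows by induction from Borsuk's theorem that the union of two compact absolute neighborhood retracts is again one if their intersection is [20, Chap. IV].

Retracting the straight-line homotopy shows that the identity of $\Lambda(v)$ is homotopic to $\pi\circ g$. This map factors through the convex set $\mathcal{A}$, so it is homotopic to a constant. □

## 4 Stationarity Conditions

At a local solution, the multiplier set is subject to further restrictions. We derive them from the value function of a rescaled problem.

**Lemma 4.1** *Let $\hat x$ be a local solution of (P) satisfying MPVC-LICQ, with multiplier set $\Lambda$. There is a Lipschitz function $\psi:\mathbb{R}^k\to\mathbb{R}$ with the following properties.*

(a) *$\psi(0)=0$, and $\psi\le0$ on $D$.*

(b) *Let $T\subseteq\mathbb{R}^k$ be a closed convex cone, and let $y,a\in\mathbb{R}^k$. If $\psi(y+z)\le\psi(y)+\langle a,z\rangle$ for all sufficiently small $z\in T$, then $\lambda-a\in T^-$ for some $\lambda\in\Lambda\cap Q_W$.*

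*Proof* Assume $\hat x=0$, and put $v:=-\nabla f(0)$. By the Arzelà–Ascoli theorem, there is a sequence $t_r\downarrow0$ such that $F(t_r\,\cdot)/t_r$ converges locally uniformly to a Lipschitz map $\bar F:\mathbb{R}^n\to\mathbb{R}^k$. We have $\bar F(0)=0$ and

$$\bar F_j(x+d)-\bar F_j(x)\le F_j^\circ(0;d)\qquad\forall x,d\in\mathbb{R}^n.$$

Hence $\partial_c\bar F_j(x)\subseteq C_j$ for every $x$. By (2), Lemma 2.1 applies to $\bar F$ on every ball. By the upper semicontinuity of $\partial_cF_j$, it also applies to $F$ near $0$.

Suppose that $\bar F(x)\in D$. Since $F(t_rx)=t_r\bar F(x)+o(t_r)$, Lemma 2.1 gives points $x_r=t_rx+o(t_r)$ with $F(x_r)=t_r\bar F(x)\in D$. These points are feasible for large $r$, so $f(x_r)\ge f(0)$. Therefore

$$\bar F(x)\in D\implies\langle v,x\rangle\le0.\tag{6}$$

Let $P:=Q_W^-$, and define

$$\psi(y):=\sup\{\langle v,x\rangle:\bar F(x)-y\in P\}.$$

The cone $P$ is contained in each convex cone $D_\beta$, so $D+P\subseteq D$. Thus (6) and $\bar F(0)=0$ give (a).

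For any $x,y,y'$, Lemma 2.1 gives $x'$ with $\bar F(x')-y'=\bar F(x)-y$ and $\|x'-x\|\le\|y'-y\|/c$. Consequently, $\psi$ is finite and Lipschitz.

To prove (b), suppose that its hypothesis holds for $\|z\|\le2\delta$, where $\delta>0$. On the closed set

$$X:=\{(x,z):z\in T,\ \|z\|\le2\delta,\ \bar F(x)-y-z\in P\},$$

the function $g(x,z):=\langle a,z\rangle-\langle v,x\rangle$ satisfies

$$g(x,z)\ge\langle a,z\rangle-\psi(y+z)\ge-\psi(y).$$

Given $\varepsilon>0$, choose $(x_0,0)\in X$ with $g(x_0,0)\le-\psi(y)+\varepsilon\delta$. The function $g(x,z)+\varepsilon\|(x-x_0,z)\|$ is coercive on $X$, so it has a minimizer $(x_1,z_1)$. Comparison with $(x_0,0)$ gives $\|z_1\|\le\delta$. Hence the constraint $\|z\|\le2\delta$ is inactive.

We apply Clarke's multiplier rule with the convex set $\mathbb{R}^n\times T$, and use $N(T,z_1)\subseteq T^-$. This gives $(\lambda_0,\lambda)\neq0$ with $\lambda_0\ge0$, $\lambda\in Q_W$, and

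$$\operatorname{dist}\Big(\lambda_0v,\sum_j\lambda_jC_j\Big)\le\lambda_0\varepsilon,\qquad\operatorname{dist}(\lambda-\lambda_0a,\,T^-)\le\lambda_0\varepsilon.$$

MPVC-LICQ excludes $\lambda_0=0$, so we may take $\lambda_0=1$. By (2), the vectors $\lambda$ remain bounded as $\varepsilon\downarrow0$. Any cluster point has the required properties. □

The next theorem shows that finiteness can replace uniqueness in the proof of strong stationarity. One of its cases uses the idea of passing to a critical direction, as in [21].

**Theorem 4.1** *Let $\hat x$ be a local solution of (P) satisfying MPVC-LICQ, with multiplier set $\Lambda$.*

(i) *The set $\Lambda$ meets $Q_\beta$ for every $\beta\subseteq I_{00}$.*

(ii) *If $\hat x$ is not strongly stationary, then there is $\delta>0$ such that*

$$]0,\delta[\ \subseteq\Big\{\sum_{i\in I_{00}}\lambda_i^G:\lambda\in\Lambda\cap Q_W\Big\}.$$

*In particular, $\hat x$ is strongly stationary whenever $\Lambda\cap Q_W$ is finite.*

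*Proof* Part (i) is Clarke's rule on a branch. It is the case $y=a=0$, $T=D_\beta$ of Lemma 4.1.

For (ii), note that $I_{00}\ne\emptyset$ by (i). Let $e\in\mathbb{R}^k$ have $e_i^G=1$ for $i\in I_{00}$, and all other coordinates zero. Then $\pm e\in D_{I_{00}}$. Hence $\psi(e)\le0$ and $\delta:=-\psi(-e)\ge0$.

Suppose that $\delta=0$, and let $T:=Q_S^-$. For $z\in T$ with $\|z\|\le1$, we have $-e+z\in D_\emptyset$, and therefore $\psi(-e+z)\le0=\psi(-e)$. Lemma 4.1(b) with $a=0$ gives a multiplier in $T^-=Q_S$, contrary to the assumption. Thus $\delta>0$.

Let $b\in\,]0,\delta[$. The function $\tau\mapsto\psi(\tau e)-b\tau$ vanishes at $0$ and is negative at $\pm1$. So it has a local maximum at some $\tau_0\in\,]-1,1[$. Lemma 4.1(b), with $y=\tau_0e$, $T=\mathbb{R}e$ and $a=be/\|e\|^2$, gives $\lambda\in\Lambda\cap Q_W$ with $\langle\lambda,e\rangle=b$. □

For a fixed index pattern, we say that $\Lambda$ *occurs at a solution in* $\mathbb{R}^n$ if it is the multiplier set at a local solution $\hat x\in\mathbb{R}^n$ of a problem with that pattern, where MPVC-LICQ holds and $\nabla f(\hat x)\ne0$.

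**Theorem 4.2** *Fix an index pattern with $k$ active functions.*

(i) *Let $n\ge k+1$. A finite set occurs at a solution in $\mathbb{R}^n$ if and only if it is admissible and meets $Q_S$.*

(ii) *Let $n\ge(k+1)2^{k-1}$. A convex set occurs at a solution in $\mathbb{R}^n$ if and only if it is admissible and meets every $Q_\beta$.*

*Proof* Part (i) and the necessity in (ii) follow from Theorems 3.2 and 4.1.

Let $\Lambda$ be convex and admissible, and suppose that it meets every $Q_\beta$. From each pair of opposite sign vectors, choose one vector $s$ with $\Lambda\cap O_{-s}=\emptyset$. Let $\Sigma$ be the set of the $2^{k-1}$ chosen vectors.

For $s\in\Sigma$, strict separation gives $a^s\in O_s$ with $\langle a^s,\lambda\rangle>0$ for all $\lambda\in\Lambda$. Since $\Lambda$ is compact, we may take $a^s$ in the interior of $O_s$. Put

$$K_s:=\operatorname{conv}\Big\{\frac{(\lambda,-1)}{\langle a^s,\lambda\rangle}:\lambda\in\Lambda\Big\}.$$

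As $\Lambda$ is convex, each point of $K_s$ is a positive multiple of some $(\lambda,-1)$ with $\lambda\in\Lambda$.

We use one block of variables $(x^s,t_s)\in\mathbb{R}^k\times\mathbb{R}$ for each $s\in\Sigma$, and leave any further variables unused. Define

$$f:=-\sum_{s\in\Sigma}t_s,\qquad F:=\sum_{s\in\Sigma}\Big(x^s+a^s\max_{\lambda\in\Lambda}\frac{t_s-\langle\lambda,x^s\rangle}{\langle a^s,\lambda\rangle}\Big).$$

For every $\lambda\in\Lambda$, the function $f+\langle\lambda,F\rangle$ is nonnegative and vanishes at the origin. By Fermat's rule and the sum rule, $\lambda$ is a multiplier.

At a feasible point, $F$ takes a value in some $D_\beta$. Choosing $\lambda\in\Lambda\cap Q_\beta$ gives $f\ge-\langle\lambda,F\rangle\ge0$ there. So the origin is a global solution.

Now let $\mu\ne0$ and $\tau\in\mathbb{R}$ satisfy $-\tau\nabla f(0)\in\sum_j\mu_jC_j$. Choose $s\in\Sigma$ with $\mu\in O_s\cup O_{-s}$. By the sum rule, the projection of $C_j$ onto block $s$ lies in $e_j-a_j^sK_s$. The numbers $\mu_ja_j^s$ are all nonnegative or all nonpositive, and they are not all zero. Hence (1) gives

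$$(\mu,-\tau)\in\sum_j\mu_ja^s_jK_s=\langle\mu,a^s\rangle K_s,\qquad\langle\mu,a^s\rangle\ne0.$$

It follows that $\tau\ne0$ and $\mu/\tau\in\Lambda$. The first conclusion is MPVC-LICQ. The second, with $\tau=1$, shows that there are no multipliers outside $\Lambda$. □

The difference between the two parts of Theorem 4.2 is already visible for a segment. The next example merges two linear inequalities into one; compare the smooth examples in [3].

*Example 4.1* Consider any index pattern with $k\ge3$ and some $l\in I_{00}$, and let $n\ge k$. Number the active functions so that $F_1=-H_l$, $F_2=G_l$, and $F_3$ is not one of the $G_i$ with $i\in I_{00}$. Take

$$f(x)=-x_3,\qquad F_3(x)=x_3+\max\{x_1,-x_2\},\qquad F_j(x)=x_j\quad(j\ne3).$$

Every selection of subgradients is linearly independent, so MPVC-LICQ holds. At a feasible point we have $F_3(x)\le0$, and either $x_1=0$ or $x_2\le0$. Hence $x_3\le0$, and the origin is a global solution. Its multiplier set is

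$$\{(-\theta,\,1-\theta,\,1,\,0,\dots,0):0\le\theta\le1\},$$

which does not meet $Q_S$.

**Corollary 4.1** *Fix an index pattern and $n\ge k$. MPVC-LICQ implies strong stationarity at all local solutions with this pattern if and only if either $I_{00}=\emptyset$, or $|I_{00}|=1$ and $I_{0+}=I_{0-}=I_{+0}=\emptyset$.*

*Proof* Example 4.1 rules out all other patterns. If $I_{00}=\emptyset$, Theorem 4.1(i) gives the result.

In the second case, $k=2$, and we may assume $\nabla f(\hat x)\ne0$. Theorem 4.1(i) gives multipliers $\lambda$ with $\lambda^G=0$ and $\mu$ with $\mu^H\ge0$. By (A3), $\lambda^H\mu^H>0$. Thus $\lambda^H>0$ and $\lambda\in Q_S$. □

*Remark 4.1* In Example 4.1, take $|I_{00}|=2$, $|I_{+0}|=1$ and $k=5$, with $F_3$ belonging to $I_{+0}$. The linearized cone $\mathcal{L}^\triangle$ of [7] then equals the closed cone $S$, so the MPVC-GCQ of [7] holds. All cones generated by the sub-differentials are polyhedral, hence closed. Therefore [7, Theorem 4.3] needs an additional hypothesis, and adding MPVC-LICQ alone is not enough. By Theorem 4.1, MPVC-LICQ together with finiteness of $\Lambda\cap Q_W$ is enough.

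For smooth constraints, the objective gradients that admit a multiplier lie in a subspace of dimension at most $k$. Our last result shows how far this can fail under the non-smooth MPVC-LICQ.

**Theorem 4.3** *Fix an index pattern with $k$ active functions. The following statements are equivalent.*

(i) *There is a system in $\mathbb{R}^n$ with this pattern, satisfying MPVC-LICQ at $\hat x$, for which $\hat x$ is weakly stationary for every continuously differentiable objective.*

(ii) *$I_{00}=I_{0-}=I_{+0}=\emptyset$ and $k\le n\le2^{k-1}$.*

*When (ii) holds, the system can be taken piecewise linear, and weak and strong stationarity coincide.*

*Proof* (i) ⇒ (ii). MPVC-LICQ gives $k\le n$. Suppose that some coordinate $j$ is restricted to be nonnegative in $Q_W$, and take $v\in-C_j$. Then $v\ne0$ and $-e_j\in\Lambda(v)$. By (A3), every $\lambda\in\Lambda(v)$ has $\lambda_j<0$, which contradicts (i). So $I_{00}=I_{0-}=I_{+0}=\emptyset$.

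By MPVC-LICQ, the origin does not belong to $\operatorname{conv}\big(\bigcup_js_jC_j\big)$ for any sign vector $s$. Hence there are vectors $u_s$, with $u_{-s}=-u_s$, such that

$$s_j\langle\xi,u_s\rangle>0\qquad\forall j,\ \forall\xi\in C_j.$$

If $v\ne0$ has a multiplier in $O_s$, then $\langle v,u_s\rangle>0$. So (i) forces the vectors $u_s$ to span $\mathbb{R}^n$, and thus $n\le2^{k-1}$.

(ii) ⇒ (i). Here $Q_S=Q_W=\mathbb{R}^k$. The odd real functions on $\{-1,1\}^k$ form a space of dimension $2^{k-1}$, in which the $k$ coordinate functions are linearly independent. Extend them to $n$ independent odd functions. Their values are vectors $u_s=(s,w_s)\in\mathbb{R}^k\times\mathbb{R}^{n-k}$ that span $\mathbb{R}^n$ and satisfy $u_{-s}=-u_s$. Therefore

$$K:=\{\xi\in\mathbb{R}^n:|\langle\xi,u_s\rangle|\le1-1/k\ \ \forall s\}$$

is a symmetric polytope. Let $F_j$ be the support function of $C_j:=e_j+K$, so that (4) holds.

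If $\mu\in O_s$, every $w\in\sum_j\mu_jC_j$ satisfies $\langle w,u_s\rangle\ge\|\mu\|_1/k$. This proves MPVC-LICQ.

Now let $v\ne0$. After positive scaling, we may assume that $\max_s|\langle v,u_s\rangle|=1=\langle v,u_t\rangle$ for some sign vector $t$. Then

$$|\langle v-(t,0),u_s\rangle|=|\langle v,u_s\rangle-\langle t,s\rangle|\le k-1\qquad\forall s.$$

Indeed, equality holds for $s=\pm t$, and $|\langle t,s\rangle|\le k-2$ for all other $s$. Thus $v\in(t,0)+kK$, and (4) gives $t\in\Lambda(v)$. □

For instance, eleven piecewise linear constraints in $\mathbb{R}^{1024}$ can satisfy MPVC-LICQ at a point that is strongly stationary for every smooth objective. Eleven Lipschitz constraints of this type cannot do so in $\mathbb{R}^{1025}$.

## 5 Conclusions

When there are more variables than active functions and the objective gradient is nonzero, conditions (A1)–(A3) are all that the non-smooth MPVC-LICQ says about the multiplier set. Uniqueness is replaced by agreement of any two multipliers in one strict sign. Under MPVC-LICQ, a local solution can fail to be strongly stationary only if it has a continuum of weakly stationary multipliers.

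Two cases are not settled here. For $n=k$, we have shown that the multiplier set is contractible, but we have not determined which contractible admissible sets occur. At local solutions that are not strongly stationary, we have characterized only the convex multiplier sets, and we do not claim that the dimension bound in Theorem 4.2(ii) is optimal.

## References

1. Achtziger, W., Kanzow, C.: Mathematical programs with vanishing constraints: optimality conditions and constraint qualifications. Math. Program. **114**, 69–99 (2008)
2. Hoheisel, T., Kanzow, C.: On the Abadie and Guignard constraint qualifications for mathematical programmes with vanishing constraints. Optimization **58**, 431–448 (2009)
3. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
4. Mehlitz, P.: On the linear independence constraint qualification in disjunctive programming. Optimization **69**, 2241–2277 (2020)
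5. Kyparisis, J.: On uniqueness of Kuhn–Tucker multipliers in nonlinear programming. Math. Program. **32**, 242–246 (1985)
6. Wachsmuth, G.: On LICQ and the uniqueness of Lagrange multipliers. Oper. Res. Lett. **41**, 78–80 (2013)
7. Kazemi, S., Kanzi, N.: Constraint qualifications and stationary conditions for mathematical programming with non-differentiable vanishing constraints. J. Optim. Theory Appl. **179**, 800–819 (2018)
8. Nguyen, V.H., Strodiot, J.-J., Mifflin, R.: On conditions to have bounded multipliers in locally Lipschitz programming. Math. Program. **18**, 100–106 (1980)
9. Oettli, W., Prager, W.: Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. Numer. Math. **6**, 405–409 (1964)
10. Jansson, C.: Calculation of exact bounds for the solution set of linear interval systems. Linear Algebra Appl. **251**, 321–340 (1997)
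11. Alefeld, G., Kreinovich, V., Mayer, G.: The shape of the solution set for systems of interval linear equations with dependent coefficients. Math. Nachr. **192**, 23–36 (1998)
12. Rigal, J.L., Gaches, J.: On the compatibility of a given solution with the data of a linear system. J. ACM **14**, 543–548 (1967)
13. Benko, M., Gfrerer, H.: On estimating the regular normal cone to constraint systems and stationarity conditions. Optimization **66**, 61–92 (2017)
14. Harder, F.: New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv:2109.01623 (2021)
15. Brualdi, R.A., Shader, B.L.: Matrices of Sign-Solvable Linear Systems. Cambridge University Press, Cambridge (1995)
16. Bartl, D., Fabian, M.: Can Pourciau's open mapping theorem be derived from Clarke's inverse mapping theorem easily? J. Math. Anal. Appl. **497**, 124858 (2021)
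17. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
18. Pourciau, B.H.: Analysis and optimization of Lipschitz continuous mappings. J. Optim. Theory Appl. **22**, 311–351 (1977)
19. Aubin, J.-P., Cellina, A.: Differential Inclusions. Springer, Berlin (1984)
20. Borsuk, K.: Theory of Retracts. PWN, Warsaw (1967)
21. Gfrerer, H.: Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints. SIAM J. Optim. **24**, 898–931 (2014)
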